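\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{The Risk of Sorting and Projecting\\ in Monotone Tournaments and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Mukherjee estimate the probability matrix of a monotone tournament or graph on $n$ vertices, each pair being observed with probability $p$, by sorting the row sums and projecting onto monotone matrices. We determine the root mean squared error of their estimator at every matrix, up to an additive $O(\log n/\sqrt{np})$. It is the root Bayes risk of an explicit Gaussian location problem. Up to an error of the same order, this quantity is also a lower bound for every estimate of bounded variation along the sorted order. If $p=1$ or $p\le 2/3$, it is a lower bound for every function of the row sums, even one that knows the matrix up to a random relabelling. We deduce that the adaptive exponents of the estimator for block and H\"older matrices cannot be improved. In particular, with complete data its worst case risk over Lipschitz matrices is of order $n^{-3/4}$, which answers a question of Chatterjee and Mukherjee. We also find the leading constant of the unrestricted worst case risk, for graphs when $np\gg(\log n)^4$ and for tournaments when $p=1$.
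\end{abstract}

\section{Introduction}
This paper concerns two models for data on the pairs from a set of size $n$.
\begin{itemize}
\item In a tournament, team $i$ beats team $j$ with probability $\theta_{ij}=1-\theta_{ji}$. Strong stochastic transitivity says that the teams have an unknown order in which a better team has at least as good a chance against every opponent.
\item In a random graph, vertices $i$ and $j$ are joined with probability $\theta_{ij}=\theta_{ji}$. The analogous assumption is an unknown order in which a more popular vertex is at least as likely to be joined to every other vertex.
\end{itemize}
The obvious guess for the order is given by the numbers of wins, or by the degrees. \citet{CM} follow this guess with an isotonic projection. They prove an upper bound on the risk which depends on $\theta$, and deduce fast rates for several subclasses. They support the tightness of their worst case bound by simulation, and leave the tightness of their H\"older bounds as an open question.

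We obtain a formula for the risk at every $\theta$, accurate to within the minimax rate times logarithmic factors, and use it to settle both points. The formula also shows that the projection step leaves almost nothing to be gained: up to this accuracy, no smoothing of bounded variation along the sorted order does better at any matrix.

\subsection{Formal setup}
Let $n\ge3$. Let $\T$ and $\G$ be the sets of matrices in $[0,1]^{n\times n}$ with nondecreasing columns which satisfy $\theta+\theta^T=\one\one^T$ and $\theta=\theta^T$ respectively. The symbol $\C$ stands for either set. For a permutation $\pi\in S_n$ put $(\theta\circ\pi)_{ij}=\theta_{\pi(i)\pi(j)}$. The unknown matrix is $\theta^*=\theta\circ\pi$ for some $\theta\in\C$ and $\pi\in S_n$.

Each pair is observed with probability $p\in(0,1]$, and a missing outcome is recorded as $1/2$. Thus the variables $y_{ij}$, $i<j$, are independent, and take the values $0,\frac12,1$ with probabilities $p(1-\theta^*_{ij})$, $1-p$, $p\theta^*_{ij}$. We set $y_{ji}=1-y_{ij}$ for tournaments and $y_{ji}=y_{ij}$ for graphs. Throughout,
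\[
N=np,\qquad \eps=\frac{\log n}{\sqrt N}.
\]
The norm $\|\cdot\|$ is Euclidean or Frobenius, and $c,C$ are positive universal constants which may change between lines. The variables $Z,Z'$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$.

\begin{remark}
\citet{CM} put zeros on the diagonal. Their ordered matrices become members of $\C$ on setting $\theta_{ii}=1/2$ for tournaments, and $\theta_{ii}=\theta_{i,i-1}$, $\theta_{11}=\theta_{12}$ for graphs. The convention changes the normalized error $n^{-1}\|\cdot\|$ by at most $n^{-1/2}\le\eps$, so it does not affect our results.
\end{remark}

\subsection{The estimator}
The estimator $\hat\theta$ of \citet{CM} is constructed as follows. Let $\hat p$ be the fraction of pairs observed. If $\hat p<1/n$, every entry is estimated by $1/2$. Otherwise there are three steps.
\begin{enumerate}
\item[(a)] \textbf{Sorting.} Compute the \emph{scores} $r_i=\sum_{j\ne i}y_{ij}$. Choose $\hat\sigma$ with $r_{\hat\sigma(1)}\le\dots\le r_{\hat\sigma(n)}$, breaking ties uniformly at random.
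\item[(b)] \textbf{Debiasing.} Put $Y_{ij}=\frac12+(y_{ij}-\frac12)/\hat p$.
\item[(c)] \textbf{Projecting.} Let $\hat M$ minimize $\sum_{i\ne j}(M_{ij}-(Y\circ\hat\sigma)_{ij})^2$ over $M\in\C$, and set $\hat\theta=\hat M\circ\hat\sigma^{-1}$.
\end{enumerate}
The construction commutes with relabelling. Unless stated otherwise we therefore take $\theta^*=\theta\in\C$, and we write $\MSE(\theta)=n^{-2}\E\|\hat\theta-\theta\|^2$.

\section{Main results}
We first place the vertices on a line, on a scale where each score has variance about one.

\begin{definition}
For $\theta\in\C$ let
\[
R_i=\sum_j\theta_{ij},\qquad s_i^2=1+\frac p4\sum_j\big[1-p(2\theta_{ij}-1)^2\big].
\]
Define $a_1\le\dots\le a_n$ by $a_1=0$ and $a_{i+1}-a_i=2p(R_{i+1}-R_i)/(s_i+s_{i+1})$. Set
\begin{equation}\label{defD}
D(p,\theta)=\min_{g:\R^2\to\R}\ \frac1{n^2}\sum_{i,j}\E\big(\theta_{ij}-g(a_i+Z,a_j+Z')\big)^2 .
\end{equation}
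\end{definition}
So $D=D(p,\theta)$ is the Bayes risk for predicting a uniformly chosen entry of $\theta$ from noisy positions of its row and column. Put
\[
f(x)=\sum_l\varphi(x-a_l),\qquad \gamma_k(x)=\frac{\varphi(x-a_k)}{f(x)},\qquad K_{ik}=\int \gamma_i\gamma_k f .
\]
The minimizer in \eqref{defD} is the posterior mean $g(x,y)=\gamma(x)^T\theta\gamma(y)$, and hence
\begin{equation}\label{formD}
n^2D=\|\theta\|^2-\langle\theta,K\theta K\rangle .
\end{equation}

\begin{theorem}\label{main}
For all $n\ge3$, $p\in(0,1]$ and $\theta\in\C$, with probability at least $1-Cn^{-2}$,
\[
\Big|\frac1n\|\hat\theta-\theta\|-\sqrt{D(p,\theta)}\Big|\le C\eps .
\]
Moreover $\big|\sqrt{\MSE(\theta)}-\sqrt{D(p,\theta)}\big|\le C\eps$.
\end{theorem}

In particular $\MSE(\theta)=(1+o(1))D(p,\theta)$ whenever either side is much larger than $(\log n)^2/(np)$. The next theorem says that two large families of competitors cannot improve even the constant. A matrix has \emph{variation at most $A$} if each of its rows and columns $z$ satisfies $\sum_l|z_{l+1}-z_l|\le A$.

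\begin{theorem}\label{lower}
Let $n\ge3$, $p\in(0,1]$ and $\theta\in\C$.
\begin{enumerate}
\item[(a)] With probability at least $1-Cn^{-2}$, simultaneously for all $A\ge1$ and all $\tilde\theta\in[0,1]^{n\times n}$ such that $\tilde\theta\circ\hat\sigma$ has variation at most $A$,
\[
\frac1n\|\tilde\theta-\theta\|\ge\sqrt{D(p,\theta)}-CA\eps .
\]
\item[(b)] Suppose that $p=1$ or $p\le2/3$. Let $\tilde\theta(r)$ be any function of the score vector, possibly depending on $\theta$ and $p$. Then
\[
\Big(\frac1{n!}\sum_{\pi\in S_n}\frac1{n^2}\E_{\theta\circ\pi}\|\tilde\theta(r)-\theta\circ\pi\|^2\Big)^{1/2}\ge\sqrt{D(p,\theta)}-C\eps .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In (a) the competitor may use all the data and the true matrix. Every weighted, robust or penalized isotonic fit along $\hat\sigma$ with entries in $[0,1]$ has $A=1$. In (b) the competitor is an oracle which sees the whole league table and knows everything about the model except the labels. The estimator $\hat\theta$ knows neither $\theta$ nor $p$ and has no tuning parameter, but it matches this oracle at every $\theta$, up to $C\eps$.
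\end{remark}

\begin{remark}
The bound of \citet[Theorem 2.1]{CM} uses a functional $Q(p,\theta)/N^2$, which compares each row with the most distant row of similar sum. This can exceed the risk by a power of $n$. For the deterministic transitive tournament with $p=1$ it has order $\sqrt{(\log n)/n}$, whereas $D=O(1/n)$.
\end{remark}

All the corollaries below are proved by evaluating $D$. Their lower bounds therefore also apply to the competitors in Theorem~\ref{lower}, with $A$ bounded in (a) and with the restriction on $p$ in (b).

\subsection{Worst case risk}
\begin{corollary}\label{worst}
Let $n\to\infty$ with $p\to p_0\in[0,1]$ and $N/(\log n)^4\to\infty$.
\begin{enumerate}
\item[(a)] For graphs,
\[
\sqrt N\sup_{\theta\in\G}\MSE(\theta)\to\kappa(p_0):=\frac1{\sqrt\pi}\max_{1/2\le\lambda\le1}\lambda\sqrt{1-p_0(2\lambda-1)^2}.
\]
\item[(b)] For tournaments with $p=1$, we have $\sqrt n\sup_{\theta\in\T}\MSE(\theta)\to1/(2\sqrt\pi)$.
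\item[(c)] Fix $\lambda\in(0,1]$ with $p_0\lambda^2<1$. For the noisy sorting matrix $\theta_{ij}=\frac12+\frac\lambda2\,\mathrm{sign}(i-j)$,
\[
\sqrt N\,\MSE(\theta)\to\lambda\sqrt{\frac{1-p_0\lambda^2}{2\pi}} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
We have $\kappa(1)=3\sqrt3/(8\sqrt\pi)$, and $\kappa(p_0)=\sqrt{(1-p_0)/\pi}$ for $p_0\le1/3$. The tournament simulated by \citet{CM} has entries $3/4$ below the diagonal and $p=1$. Part (c) confirms the exponent they observed, with constant $\sqrt{3/(32\pi)}\approx0.173$. By (b) this matrix is not the worst case, for which the constant is about $0.282$.
\end{remark}

\subsection{Adaptive risk bounds}
We say that a class $\mathcal F\subset\C$ has \emph{rate} $\rho$ if, for all $n\geq 3$ and $p\in(0,1]$,
\[
c\rho-C\eps^2\le\sup_{\theta\in\mathcal F}\MSE(\theta)\le C\rho+C\eps^2 .
\]

\subsubsection{Block matrices}
\begin{corollary}\label{block}
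Let $k$ divide $n$. The class of $k\times k$ block matrices in $\C$ with equal consecutive blocks has rate $\min\{k/N,\,N^{-1/2}\}$.
\end{corollary}
Thus the linear dependence on $k$ in \citet[Corollary 2.2]{CM} is correct.

\subsubsection{Generalized Bradley--Terry and $\beta$ models}
Here $\theta_{ij}=F(w_i-w_j)$ for tournaments and $\theta_{ij}=F(w_i+w_j)$ for graphs, with $w_1\le\dots\le w_n$. The distribution function $F$ has a continuous positive density, which is symmetric in the tournament case.

\begin{corollary}\label{bt}
\begin{enumerate}
\item[(a)] Let $\Lambda\ge1$. Consider all such $(F,w)$ for which $\sup F'/\inf F'\le\Lambda$ on $[-2\|w\|_\infty,2\|w\|_\infty]$. In either model this class has rate $\min\{\Lambda/N,\,N^{-1/2}\}$.
\item[(b)] For logistic $F$ and unrestricted weights, $\MSE(\theta)\le C\sqrt{(1-p)/N}+C\eps^2$ in either model. For tournaments with fixed $p<1$, we have $\liminf_n\sqrt N\sup_w\MSE(\theta)\ge\sqrt{(1-p)/(2\pi)}$.
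\end{enumerate}
\end{corollary}
Part (a) replaces the factor $\Lambda^2$ of \citet[Corollary 2.3]{CM} by its true order. Part (b) shows that the estimator adapts to the entire Bradley--Terry model when the data are complete. Hiding any fixed positive fraction of the games raises its worst case risk on that model from $O((\log n)^2/n)$ to order $n^{-1/2}$.

\subsubsection{Smooth matrices}
\begin{corollary}\label{holder}
Let $0<\alpha\le1$ and $L>0$. The class of $\theta\in\C$ with $|\theta_{ij}-\theta_{il}|\le L(|j-l|/n)^\alpha$ for all $i,j,l$ has rate
\[
\min\Big\{L^{\frac1{\alpha+1}}N^{-\frac{2\alpha+1}{2\alpha+2}},\ N^{-1/2}\Big\}.
\]
\end{corollary}
For $\alpha=L=p=1$ the worst case risk is therefore of order $n^{-3/4}$, with no logarithmic factor. This answers the question raised after Corollary 2.4 of \citet{CM}. The matrices in our lower bound have rank at most three.

\subsection{Main contribution and earlier work}
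Upper bounds for sorting followed by projection are due to \citet{CM} and, for a randomized variant, to \citet{SBW}. Sorting by degrees was studied for graphons by \citet{CA} and \citet{BCCG}. It is known that row sums can miss differences concentrated on few columns \citep{FMR,MPW}, and our examples use that idea. The closest lower bounds we know are of worst case type. \citet{MPW} bound the maximum row error of certain local ranking methods, and \citet{PS} bound the adaptivity index of estimators which permute and then project.

Our contribution is a two-sided result at each matrix, with leading constant one, together with the optimality statement of Theorem~\ref{lower}. Comparison with an oracle which knows the parameter up to relabelling comes from compound decision theory \citep{HR}. Optimality properties of row sums for ranking, rather than for estimating $\theta$, go back to \citet{Huber}.

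Our lower bounds concern procedures tied to the scores, and are not minimax or computational lower bounds. The minimax rate for tournaments is $1/N$ up to logarithms \citep{SBGW}. Polynomial time methods which go beyond the scores achieve, at $p=1$, the rates $n^{-3/4+o(1)}$ \citep{MPW} and $n^{-5/6+o(1)}$ (\citealp{PCV}; see also \citealp{LM}).

\subsection{Scope of future work}
We have not proved Theorem~\ref{lower}(b) for $2/3<p<1$, where the law of $y_{ij}$ need not be log-concave. We have not found the worst case constant for tournaments with $p<1$. Finally, Theorem~\ref{main} does not identify the order of the risk when $D$ is below $\eps^2$.

\section{Proof of corollaries}
Write $\theta_i$ for the $i$th row. The rows are ordered entrywise, so
\[
\eta_{ik}:=n^{-1}\|\theta_i-\theta_k\|_1=n^{-1}|R_i-R_k|.
\]
The definitions give, for $i\le k$,
\begin{equation}\label{scale}
|s_i^2-s_k^2|\le N\eta_{ik},\qquad (a_k-a_i)\min_{i\le l\le k}s_l\le N\eta_{ik}\le(a_k-a_i)\max_{i\le l\le k}s_l .
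\end{equation}
The matrix $K$ is symmetric, positive semidefinite and doubly stochastic. For $u\in\R^n$,
\begin{equation}\label{V}
V(u):=\min_h\sum_i\E\big(u_i-h(a_i+Z)\big)^2=u^T(I-K)u=\frac12\sum_{i,k}K_{ik}(u_i-u_k)^2,
\end{equation}
where the minimizer is $h(x)=\gamma(x)^Tu$. We also use the identity
\begin{equation}\label{gauss}
\int\E\big(\one\{t>0\}-\Phi(t+Z)\big)^2dt=\int\Phi(x)\Phi(-x)\,dx=\tfrac12\E|Z-Z'|=\frac1{\sqrt\pi}.
\end{equation}

\begin{lemma}\label{kernel}
Let $\Gamma=\sum_{i,k}K_{ik}\|\theta_i-\theta_k\|^2$. Then $\Gamma/2\le n^2D\le\Gamma$, and
\[
\sum_{i,k}K_{ik}(a_i-a_k)^2\le2n,\qquad \sum_{i,k}K_{ik}|a_i-a_k|\le\frac{2n}{\sqrt\pi},\qquad K_{ik}\ge\frac{e^{-(a_i-a_k)^2/4}}{\sqrt2\,n}.
\]
\end{lemma}
\begin{proof}
We have $K\one=\one$, and $\theta^T$ equals $\theta$ or $\one\one^T-\theta$. So \eqref{V} gives $\langle\theta,(I-K)\theta\rangle=\langle\theta,\theta(I-K)\rangle=\Gamma/2$. Diagonalize $K$ in \eqref{formD}. The first claim follows from $1-x\le1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$.

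Taking $h(x)=x$ in \eqref{V} gives $V(a)\le n$, which is the second claim. For $u^t_i=\one\{a_i>t\}$ we have $\sum K_{ik}|a_i-a_k|=2\int V(u^t)\,dt$. Taking $h(x)=\Phi(x-t)$ and using \eqref{gauss} gives the third claim. The last follows from $f\le n/\sqrt{2\pi}$.
\end{proof}

In the rest of this section assume $N\ge16$, since the finite sample statements are trivial otherwise. Then $s_l^2\le N$, so $\eta_{ik}\le|a_i-a_k|/\sqrt N$. Suppose that $\|\theta_i-\theta_k\|_\infty\le A_1\eta_{ik}^\zeta+A_2\eta_{ik}$ for all $i,k$, with $\zeta\in[0,1]$. The inequality $\|\cdot\|^2\le\|\cdot\|_\infty\|\cdot\|_1$, Lemma~\ref{kernel} and Jensen's inequality give
\begin{equation}\label{up}
D\le2A_1N^{-(1+\zeta)/2}+2A_2/N .
\end{equation}
In particular $D\le2N^{-1/2}$ for every $\theta$. Conversely, suppose that all entries of $\theta$ lie in $[1/4,3/4]$. Then $s_l^2\ge N/9$, so $|a_i-a_k|\le3\sqrt N\eta_{ik}$, and Lemma~\ref{kernel} gives
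\begin{equation}\label{down}
D\ge\frac c{n^3}\sum_{i,k:\ \eta_{ik}\le N^{-1/2}}\|\theta_i-\theta_k\|^2 .
\end{equation}
By Theorem~\ref{main}, $D/2-C\eps^2\le\MSE\le2D+C\eps^2$. So it suffices to establish each rate for $D$, and no lower bound is needed when $\rho\le4/N$.

\begin{proof}[Proof of Corollary~\ref{worst}]
Since $\eps^2=o(N^{-1/2})$, Theorem~\ref{main} lets us replace $\MSE$ by $D$.

\emph{Upper bounds in (a) and (b).} Fix $i<k$, and put $\Delta=\theta_k-\theta_i$ and $d=a_k-a_i$. If $d>N^{1/4}$, then $\|\Delta\|^2\le n\eta_{ik}\le nd^2N^{-3/4}$. Such pairs contribute at most $2n^2N^{-3/4}$ to $\Gamma$.

For the remaining pairs $\eta_{ik}\le N^{-1/4}$. Let $\lambda=\max_j\Delta_j=\Delta_{j^*}$ and $\mu=n^{-1}\sum_j(2\theta_{ij}-1)^2$. By \eqref{scale}, uniformly in $\theta,i,k$,
\[
\|\Delta\|^2\le\lambda n\eta_{ik}\le\frac{nd}{2\sqrt N}\big(\lambda\sqrt{1-p\mu}+o(1)\big).
\]
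By Lemma~\ref{kernel}, $\sqrt{\pi N}\,D$ is at most the largest value of $\lambda\sqrt{1-p\mu}$ over these pairs, plus $o(1)$. Put $\delta=N^{-1/8}$. If $\lambda\le\frac12+\delta$ this value is at most $\frac12+o(1)$, which suffices in both models. So assume $\lambda>\frac12+\delta$. Replacing any entries of row $i$ by those of row $k$ changes $\mu$ by at most $4\eta_{ik}=o(1)$.

For graphs, $\theta_{ij}\le1-\lambda$ when $j\le j^*$, and $\theta_{kj}\ge\lambda$ when $j\ge j^*$. Hence $\mu\ge(2\lambda-1)^2-o(1)$, as required for (a).

For tournaments, $\theta_{ij^*}<\frac12-\delta$ and $\theta_{kj^*}>\frac12+\delta$, so $i<j^*<k$. For $i\le j\le j^*$ we have $\theta_{ij}\le\frac12$ and $\theta_{kj}>\frac12+\delta$. For $j^*\le j\le k$ we have $\theta_{ij}<\frac12-\delta$ and $\theta_{kj}\ge\frac12$. Thus $k-i\le n\eta_{ik}/\delta=o(n)$. Also $\lambda\le\theta_{ki}-\theta_{ik}$. This forces $\theta_{kj}\ge(1+\lambda)/2$ for $j\le i$ and $\theta_{ij}\le(1-\lambda)/2$ for $j\ge k$. Hence $\mu\ge\lambda^2-o(1)$, and the upper bound in (b) follows from $\lambda\sqrt{1-\lambda^2}\le\frac12$.

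\emph{Lower bounds in (a) and (b).} Call the last $m=\lfloor nN^{-1/4}\rfloor$ vertices hubs. Put $n'=n-m$, and $d_i=\lceil mi/n'\rceil$ for $i\le n'$.
\begin{itemize}
\item For graphs, let $\lambda$ attain the maximum in $\kappa(p_0)$. Set $\theta_{ij}=\theta_{ji}=1$ if $i,j$ are both hubs, or if $i\le n'$ and $j>n-d_i$. All other entries are $1-\lambda$.
\item For tournaments, let $\lambda=\frac12$. Set $\theta_{ij}=0$ and $\theta_{ji}=1$ if $i\le n'$ and $j>n'+d_i$. All other entries are $\frac12$.
\end{itemize}
In both cases $\theta\in\C$. For $i\le n'$, the difference $R_i-\lambda d_i$ is constant, and uniformly $s_i\sim s:=\frac12\sqrt{N(1-p_0(2\lambda-1)^2)}$, which has order $\sqrt N$. The points $a_1,\dots,a_{n'}$ therefore occupy $m$ sites with multiplicities $(1+o(1))n/m$ and gaps $(1+o(1))p\lambda/s\to0$. They fill an interval of length of order $N^{1/4}$, with asymptotic density $\nu=ns/(mp\lambda)$.

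For all but $o(m)$ hubs $j$, the vector $(\theta_{ij})_{i\le n'}$ has a single jump, of size $\lambda$, at a site $t_j$ at distance at least $N^{1/8}$ from both ends of the interval. Let $f_+(x)$ and $f_-(x)$ be the sums of $\varphi(x-a_i)$ over the indices $i\le n'$ above and below the jump. By Riemann sums, $f_\pm(t_j+x)/\nu\to\Phi(\pm x)$ for each $x$, uniformly over these hubs. Conditionally on $Z'$, the terms $(i,j)$, $i\le n'$, of the sum in \eqref{defD} add up to at least
\[
\lambda^2\int\frac{f_+f_-}{f_++f_-}\ge(1-o(1))\frac{\lambda^2\nu}{\sqrt\pi},
\]
by Fatou's lemma and \eqref{gauss}. The same holds for the terms $(j,i)$. Hence $n^2D\ge(2-o(1))m\lambda^2\nu/\sqrt\pi$, that is, $D\ge(2-o(1))\lambda s/(N\sqrt\pi)$. This matches both upper bounds.

\emph{Part (c).} Now all $s_i$ equal one number $s\sim\frac12\sqrt{N(1-p_0\lambda^2)}$, and $a_i=(i-1)/\nu$ with $\nu=s/(p\lambda)$. Both $\nu$ and $a_n$ tend to infinity. Use $g(x,y)=\frac{1-\lambda}2+\lambda\Phi((x-y)/\sqrt2)$ in \eqref{defD}. Comparing the sum with the integral in \eqref{gauss} gives
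\[
n^2D\le n+2n\lambda^2\sum_{l\ge1}\E\,\Phi\Big(Z-\frac l{\sqrt2\nu}\Big)^2\le n+n\lambda^2\nu\sqrt{2/\pi}.
\]
Conversely, let $f_\pm(x,y)=\sum_{\pm(i-j)>0}\varphi(x-a_i)\varphi(y-a_j)$. For each $t$ we have $f_\pm(x,x-t)/\nu^2\to\Phi(\pm t/\sqrt2)$, uniformly in $x\in[\sqrt{a_n},a_n-\sqrt{a_n}]$. Therefore
\[
n^2D\ge\lambda^2\iint\frac{f_+f_-}{f_++f_-}\ge(1-o(1))\lambda^2\nu^2a_n\sqrt{2/\pi}.
\]
Together the two bounds give $D\sim\lambda s\sqrt{2/\pi}/N$.
\end{proof}

Corollaries \ref{block} and \ref{holder} use one construction. Given nondecreasing $x,b\in[0,1]^n$ with $b_i=0$ for $i\le n/2$, put
\begin{equation}\label{example}
\theta_{ij}=\frac12+\frac{x_ib_j+b_ix_j}8\qquad\text{or}\qquad\theta_{ij}=\frac12+\frac{b_i(1-x_j)-b_j(1-x_i)}8 .
\end{equation}
These matrices lie in $\G$ and $\T$ respectively, and have entries in $[1/4,3/4]$. In both, $\theta_i-\theta_l=(x_i-x_l)b/8$ for $i,l\le n/2$. If $\|b\|_1\le2n/\sqrt N$ and $\sum_{i,l\le n/2}(x_i-x_l)^2\ge cn^2$, then \eqref{down} gives $D\ge c\|b\|^2/n$.

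\begin{proof}[Proof of Corollary~\ref{block}]
We have $\|\theta_i-\theta_l\|_\infty\le k\eta_{il}$, so \eqref{up} gives the upper bound. For the lower bound assume $k\ge4$. Let $m=\lceil k/\sqrt N\rceil\le k/2$ and $\delta=k/(m\sqrt N)\le1$. In \eqref{example} take $x_i=\lceil ki/n\rceil/k$, and let $b$ equal $\delta$ on the last $m$ blocks and $0$ elsewhere. Then $\|b\|_1=n/\sqrt N$ and $\|b\|^2/n=\delta/\sqrt N\ge\frac12\min\{k/N,N^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{bt}]
(a) We have $\|\theta_i-\theta_k\|_\infty\le\Lambda\eta_{ik}$, so \eqref{up} gives the upper bound. For the lower bound we may assume $4\le\Lambda\le\sqrt N$. Put $u=N^{-1/2}$. Give weight $1$ to $\lceil n/\Lambda\rceil$ vertices, and split the others as evenly as possible between the weights $0$ and $u$.

Choose a continuous positive symmetric density $F'$ such that, on $[-2,2]$, the function $24F'$ lies in $[1,\Lambda]$, equals $\Lambda$ within distance $u$ of $\pm1$, and equals $1$ at distance at least $2u$ from $\pm1$. Then $\int_0^2F'\le1/4$, so all entries lie in $[1/4,3/4]$. Rows of weights $0$ and $u$ differ by $\Lambda u/24$ in the columns of weight $1$, and by $u/24$ elsewhere. For such rows $\eta_{ik}\le u$ and $\|\theta_i-\theta_k\|^2\ge cn\Lambda/N$. Now apply \eqref{down}.

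(b) Write $s_l^2=\tau+p^2v_l$, where $\tau=1+N(1-p)/4$ and $v_l=\sum_j\theta_{lj}(1-\theta_{lj})$. Fix $i<k$, and put $\Delta=\theta_k-\theta_i$, $d=a_k-a_i$ and $v=\max_{i\le l\le k}v_l$. The logistic form gives
\[
\Delta_j=(1-e^{w_i-w_k})\,\theta_{kj}(1-\theta_{ij}),
\]
so $v\|\Delta\|_\infty\le\|\Delta\|_1$. By \eqref{scale}, $p^2\|\Delta\|_1^2\le d^2(\tau+p^2v)$. If $p^2v\ge\tau$, then $\|\Delta\|^2\le\|\Delta\|_1^2/v\le2d^2$. Otherwise $\|\Delta\|^2\le\|\Delta\|_1\le d\sqrt{2\tau}/p$. Lemma~\ref{kernel} now gives $D\le C\sqrt\tau/N$, which proves the upper bound.

For the lower bound take $w_i=ti$ and let $t\to\infty$ with $n$ fixed. The limit is the matrix of Corollary~\ref{worst}(c) with $\lambda=1$, and $D$ is continuous in $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{holder}]
For the upper bound we use the interpolation argument of \citet{CM}. Let $\lambda=\|\theta_i-\theta_k\|_\infty$. The two rows differ by at least $\lambda/2$ in at least $n\min\{1,(\lambda/4L)^{1/\alpha}\}$ columns. Hence
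\[
\lambda\le4L^{1/(\alpha+1)}\eta_{ik}^{\alpha/(\alpha+1)}+2\eta_{ik},
\]
and \eqref{up} applies.

For the lower bound we may assume $L\le N^{\alpha/2}$, since beyond this value the class grows and the claimed rate does not. We may also assume $L\ge4/\sqrt N$, since otherwise $\rho\le4/N$. Put
\[
\ell=(L\sqrt N)^{-1/(\alpha+1)},\qquad\delta=L\ell^\alpha=\frac1{\ell\sqrt N}.
\]
Then $\delta\le\min\{1,L\}$ and $1/n\le\ell\le1/2$. In \eqref{example} take $x_i=i/n$ and $b_j=\delta\,(1-\frac{n-j}{n\ell})_+$. Both $|b_j-b_l|$ and $\delta|x_j-x_l|$ are at most $L(|j-l|/n)^\alpha$, so $\theta$ belongs to the class. Finally $\|b\|_1\le2\delta n\ell=2n/\sqrt N$ and $\|b\|^2/n\ge\delta^2\ell/8=\rho/8$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{lower}}
Both theorems are trivial when $\eps$ is bounded below, so assume that $n$ is large and $\eps\le1$. ``With high probability'' means with probability at least $1-Cn^{-2}$.

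The plan is to construct a deterministic $G\in\C$, a blurred version of $\theta$, such that $\theta\circ\hat\sigma-G$ is nearly orthogonal to every matrix of bounded variation. This gives a Pythagorean identity, from which both the upper and the lower bounds follow.

\subsection{Step 1: a Gaussian scale for the scores}
Let $U_i$ be independent and uniform on $(-\frac14,\frac14)$, and put $\tilde r_i=r_i-\frac{n-1}2+U_i$. The scores are multiples of $1/2$, so we may take $\hat\sigma$ to be the permutation which sorts $\tilde r$.

Let $m_i=p(R_i-n/2)$. Let $s^2(\cdot)$ interpolate the points $(m_i,s_i^2)$ linearly and be constant outside $[m_1,m_n]$. This function is at least $1$, and it is $1$-Lipschitz by \eqref{scale}. Let $\psi$ be the inverse of $x\mapsto\int_{m_1}^xdt/s(t)$. Direct integration gives $\psi(a_i)=m_i$. Since $\psi'=s\circ\psi$, we have $|\psi''|\le1/2$ almost everywhere, and so
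\begin{equation}\label{taylor}
|\psi(a_i+z)-m_i-s_iz|\le z^2/4 .
\end{equation}
Set $X_i=\psi^{-1}(\tilde r_i)$. These variables have continuous laws, and $\hat\sigma$ sorts them.

\begin{lemma}\label{transfer}
Let $B=C_0\log n$ for a large universal $C_0$, and let $W_i=[a_i-B,a_i+B]$. Let $F:\R\to[-1,1]$ be measurable, and suppose that $\sup_{W_i}|F|$ and the total variation of $F$ on $W_i$ are at most $\omega$. Then
\[
|\E F(X_i)-\E F(a_i+Z)|\le C\omega/s_i+2/n .
\]
\end{lemma}
\begin{proof}
The variable $\tilde r_i$ is a sum of independent terms bounded by $1/2$. Its mean is within $1/2$ of $m_i$. Its variance is at least $1/48$ and lies in $[s_i^2-\frac54,s_i^2]$. The Berry--Esseen theorem therefore gives $|\P(\tilde r_i\le m_i+s_iz)-\Phi(z)|\le C/s_i$ for all $z$.

If $|z|\le2s_i$, then \eqref{taylor} gives $\psi(a_i+z)=m_i+s_iz'$ with $|z'-z|\le z^2/(4s_i)\le|z|/2$. Thus $|\Phi(z')-\Phi(z)|\le z^2\varphi(z/2)/(4s_i)\le C/s_i$, and
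\begin{equation}\label{kolm}
|\P(X_i\le a_i+z)-\Phi(z)|\le C/s_i .
\end{equation}
By monotonicity and $\Phi(-2s_i)\le C/s_i$, this extends to all $z$.

By Bernstein's inequality, $|\tilde r_i-m_i|\le d:=C(s_i\sqrt{\log n}+\log n)$ with probability at least $1-1/n$. Work on this event. If $d\le s_i^2/2$, then $s(\cdot)\ge s_i/\sqrt2$ between $m_i$ and $\tilde r_i$, so $|X_i-a_i|\le\sqrt2d/s_i\le B$. Otherwise $s_i^2\le C\log n$, and $|X_i-a_i|\le d\le B$. So each of $X_i$ and $a_i+Z$ leaves $W_i$ with probability at most $1/n$. Integrating $F\one_{W_i}$ by parts against \eqref{kolm} completes the proof.
\end{proof}

\subsection{Step 2: partial sums of a sorted column}
Choose $-\infty=t_0<\dots<t_n=\infty$ with $\int_{t_{q-1}}^{t_q}f=1$, and put
\[
P_{qk}=\int_{t_{q-1}}^{t_q}\varphi(x-a_k)\,dx .
\]
The matrix $P$ is doubly stochastic. Let $\Pi$ be the permutation matrix with $(\Pi u)_l=u_{\hat\sigma(l)}$, so that $\theta\circ\hat\sigma=\Pi\theta\Pi^T$. Write
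\[
\mathcal E=n^2\big(\eps\sqrt D+\eps^2\big).
\]

\begin{lemma}\label{partial}
With high probability,
$\displaystyle\sum_j\max_q\Big|\sum_{l\ge q}\big((\Pi-P)\theta\big)_{lj}\Big|\le C\mathcal E$.
\end{lemma}
\begin{proof}
Let $h_j(x)=\sum_k\gamma_k(x)\theta_{kj}$. Its derivative is the covariance, under the weights $\gamma(x)$, of the nondecreasing sequences $(a_k)$ and $(\theta_{kj})_k$. So $h_j$ is nondecreasing. Define
\[
V_j=V(\theta_{\cdot j}),\quad \omega_{ij}=\sup_{x\in W_i}|h_j(x)-\theta_{ij}|,\quad\beta_j=\sum_i\frac{\omega_{ij}}{s_i},\quad\xi_j=\sqrt{V_j\log n}+\beta_j+\log n .
\]
We show that $\sum_j\xi_j\le C\mathcal E$, and then that column $j$ contributes at most $C\xi_j$.

\emph{The sum of the $\xi_j$.} The supremum in $\omega_{ij}$ is attained at one of the points $x=a_i\pm B$, and at either point
\[
\sum_j|h_j(x)-\theta_{ij}|\le\sum_k\gamma_k(x)|R_k-R_i| .
\]
If $|a_k-a_i|>3B$, then $\gamma_k(x)\le\varphi(2B)/\varphi(B)\le n^{-2}$. Otherwise \eqref{taylor} gives $p|R_k-R_i|\le3Bs_i+9B^2/4$. Hence $\sum_j\omega_{ij}\le Cs_i(\log n)^2/p$. The factor $s_i$ cancels the Berry--Esseen factor $1/s_i$ in $\beta_j$, and we get $\sum_j\beta_j\le Cn^2\eps^2$. Also $\sum_jV_j=\Gamma/2\le n^2D$ by Lemma~\ref{kernel}. The Cauchy--Schwarz inequality now gives $\sum_j\xi_j\le C\mathcal E$.

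\emph{Two uniform estimates.} Fix $j$, and write $u=\theta_{\cdot j}$ and $h=h_j$. We claim that with probability at least $1-Cn^{-3}$,
\begin{align}
\sup_t\Big|\sum_i\big(u_i-h(X_i)\big)\one\{X_i>t\}\Big|&\le C\xi_j,\label{first}\\
\sup_{z\in[0,1]}\Big|\sum_i\big(h(X_i)-z\big)_+-\int(h-z)_+f\Big|&\le C\xi_j.\label{second}
\end{align}
For fixed $t$ or $z$, let $F_i(x)$ be $(u_i-h(x))\one\{x>t\}$ or $(h(x)-z)_+-(u_i-z)_+$ respectively. In either case the expression inside the absolute value equals
\[
\sum_i\big[F_i(X_i)-\E F_i(a_i+Z)\big].
\]
For \eqref{first} this uses $\sum_i(u_i-h(x))\varphi(x-a_i)=0$. In both cases $|F_i|\le|h-u_i|$. The supremum and variation on $W_i$ of $F_i$, and of $(h-u_i)^2$, are at most $C\omega_{ij}$. By Lemma~\ref{transfer},
\[
\sum_i|\E F_i(X_i)-\E F_i(a_i+Z)|\le C\beta_j+2,\qquad\sum_i\E F_i(X_i)^2\le V_j+C\beta_j+2 .
\]
Lemma~\ref{readtwo} in the appendix thus gives each bound at a fixed $t$ or $z$, with probability at least $1-2n^{-4}$.

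To make \eqref{second} uniform, use the grid $z\in\{0,\frac1n,\dots,1\}$; both terms are $n$-Lipschitz in $z$. For \eqref{first}, use the endpoints of a partition of $\R$ into $n$ intervals, each containing one of the $X_i$ in expectation. By Lemma~\ref{readtwo}, with probability at least $1-2n^{-3}$ every interval contains at most $C\log n$ of the $X_i$. This proves the claim.

\emph{Conclusion.} Fix $q$ and put $k=n-q+1$. By \eqref{first}, $\sum_{l\ge q}(\Pi u)_l$ is within $C\xi_j$ of $\sum_{l\ge q}h(X_{\hat\sigma(l)})$. Since $h$ is nondecreasing, the latter is the sum of the $k$ largest values of $h(X_i)$, which equals
\[
\min_{z\in[0,1]}\Big[kz+\sum_i\big(h(X_i)-z\big)_+\Big].
\]
In the same way,
\[
\sum_{l\ge q}(Pu)_l=\int_{t_{q-1}}^\infty hf=\min_{z\in[0,1]}\Big[kz+\int(h-z)_+f\Big].
\]
The two minima differ by at most $C\xi_j$, by \eqref{second}. A union bound over $j$ finishes the proof.
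\end{proof}

\subsection{Step 3: a Pythagorean identity}
Let $G=P\theta P^T$. Its entry $G_{ql}$ is the average of $g(x,y)=\gamma(x)^T\theta\gamma(y)$ over the cell $(t_{q-1},t_q)\times(t_{l-1},t_l)$, which has mass one under $f(x)f(y)\,dx\,dy$. The function $g$ is nondecreasing in $x$, being a mixture of the $h_j$. It has the same symmetry or skew symmetry as $\theta$. Hence $G\in\C$.

The difference $\langle\theta,K\theta K\rangle-\|G\|^2$ is the sum of the variances of $g$ over the cells. Each variance is at most the oscillation of $g$ on its cell. Since $g$ is monotone in each variable, these oscillations telescope to at most $1$ along each diagonal (for graphs) or antidiagonal (for tournaments). So by \eqref{formD},
\begin{equation}\label{energy}
0\le\|\theta\|^2-\|G\|^2-n^2D\le2n .
\end{equation}

\begin{proposition}\label{pyth}
On the event of Lemma~\ref{partial}, every $M\in[0,1]^{n\times n}$ of variation at most $A$, where $A\ge1$, satisfies
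\begin{gather}
|\langle M,\theta\circ\hat\sigma-G\rangle|\le CA\mathcal E,\label{orth}\\
\Big|\,\|M-\theta\circ\hat\sigma\|^2-n^2D-\|M-G\|^2\Big|\le CA\mathcal E.\label{pythag}
\end{gather}
\end{proposition}
\begin{proof}
Writing $\Pi\theta\Pi^T-P\theta P^T=(\Pi-P)\theta\Pi^T+P\theta(\Pi-P)^T$ gives
\[
\langle M,\theta\circ\hat\sigma-G\rangle=\langle M\Pi,(\Pi-P)\theta\rangle+\langle M^TP,(\Pi-P)\theta^T\rangle .
\]
Since $(\Pi-P)\one=0$, we have $(\Pi-P)\theta^T=\pm(\Pi-P)\theta$. The columns of $M\Pi$ are columns of $M$, and the columns of $M^TP$ are convex combinations of rows of $M$. All of them have entries in $[0,1]$ and variation at most $A$. Summation by parts in each column and Lemma~\ref{partial} give \eqref{orth}.

Next, $\|\theta\circ\hat\sigma\|=\|\theta\|$, so
\[
\|M-\theta\circ\hat\sigma\|^2=\|\theta\|^2-\|G\|^2+\|M-G\|^2-2\langle M,\theta\circ\hat\sigma-G\rangle .
\]
Now \eqref{pythag} follows from \eqref{energy}, \eqref{orth} and $n\le\mathcal E$.
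\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(a)]
Apply \eqref{pythag} to $M=\tilde\theta\circ\hat\sigma$. With $x=n^{-1}\|\tilde\theta-\theta\|$ we get $D-x^2\le CA(\eps\sqrt D+\eps^2)$. There is nothing to prove if $\sqrt D\le\max\{x,\eps\}$. Otherwise $\sqrt D-x\le(D-x^2)/\sqrt D\le2CA\eps$.
\end{proof}

\subsection{Step 4: the projection is close to $G$}
Define the noise matrix by $\Xi_{ij}=(y_{ij}-\frac12)/p-(\theta_{ij}-\frac12)$ for $i\ne j$, and $\Xi_{ii}=0$. Bounds like the next one underlie the least squares analyses of \citet{SBGW} and \citet{MPW}. The appendix has a direct proof with the dependence on $p$ that we need.

\begin{lemma}\label{noise}
With high probability, for all $\pi\in S_n$ and all $H\in[-1,1]^{n\times n}$ of variation at most $2$,
\[
|\langle\Xi\circ\pi,H\rangle|\le\|H\|^2/8+Cn^2\eps^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
By Bernstein's inequality, with high probability
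\[
|\hat p/p-1|\le C\sqrt{(\log n)/(nN)}\le\min\{\eps,1/2\}.
\]
Then $\hat p\ge1/n$, $p/\hat p\le2$ and $|p/\hat p-1|\le2\eps$. Work on this event and on those of Lemmas \ref{partial} and \ref{noise}.

Put $H=\hat M-G$. Since $\C$ is convex and contains $G$,
\[
\sum_{i\ne j}H_{ij}^2\le\sum_{i\ne j}(Y\circ\hat\sigma-G)_{ij}H_{ij}.
\]
For $i\ne j$ we have $Y_{ij}-\theta_{ij}=(p/\hat p)\Xi_{ij}+(p/\hat p-1)(\theta_{ij}-\frac12)$. Restoring the diagonal costs at most $2n$, so
\[
\|H\|^2\le2n+2|\langle\Xi\circ\hat\sigma,H\rangle|+n\eps\|H\|+\langle\theta\circ\hat\sigma-G,H\rangle .
\]
Bound the second term by Lemma~\ref{noise}, and the third by $\|H\|^2/4+n^2\eps^2$. Bound the last by applying \eqref{orth} to $\hat M$ and to $G$. This gives $\|H\|^2\le C\mathcal E$.

By \eqref{pythag}, $x=n^{-1}\|\hat\theta-\theta\|$ satisfies $x^2\le D+C(\eps\sqrt D+\eps^2)$, and so $x\le\sqrt D+C\eps$. The reverse bound is Theorem~\ref{lower}(a) with $A=1$. Finally $|x-\sqrt D|\le1$ always. Hence $\E(x-\sqrt D)^2\le C\eps^2$, and the triangle inequality in $L^2$ gives the statement about $\MSE$.
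\end{proof}

\subsection{Proof of Theorem~\ref{lower}(b)}
We show that the Bayes estimator based on the scores is monotone along $\hat\sigma$, so that part (a) applies to it. Let $\mathcal L(z)=\P_\theta(r=z)$. The next lemma says that $\mathcal L$ has the rearrangement property studied by \citet{HPS}.

\begin{lemma}\label{arr}
Let $p=1$ or $p\le2/3$. Suppose that $i<k$ and $z_i\le z_k$, and let $z'$ be $z$ with these two coordinates exchanged. Then $\mathcal L(z)\ge\mathcal L(z')$.
\end{lemma}
\begin{proof}
For mass functions on a lattice, write $q\preceq q'$ if $q(x)q'(x')\ge q(x')q'(x)$ whenever $x\le x'$. Convolution with a log-concave mass function preserves this likelihood ratio order \citep{Karlin}. Replacing one factor at a time, it follows that if $q_l\preceq q_l'$ for each $l$ and all these functions are log-concave, then their convolutions are ordered in the same way.

By continuity, assume that the entries of $\theta$ lie in $(0,1)$. Let $q_t$ be the law of an observation with parameter $t$, on the lattice $\mathbb Z$ if $p=1$ and on $\frac12\mathbb Z$ otherwise. It is log-concave, because $(1-p)^2\ge p^2t(1-t)$ when $p\le2/3$. Also $q_t\preceq q_{t'}$ for $t\le t'$.

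Condition on all observations not involving $i$ or $k$, and on the sums $T_j=y_{ij}+y_{kj}$ for $j\ne i,k$. For graphs, condition on $y_{ik}$ as well. This fixes $r_i+r_k$ and all other scores, and the pairs $(y_{ij},y_{kj})$ remain independent. The conditional mass functions of $y_{ij}$ and $y_{kj}$ are proportional to
\[
q_{\theta_{ij}}(x)\,q_{\theta_{kj}}(T_j-x)\qquad\text{and}\qquad q_{\theta_{kj}}(x)\,q_{\theta_{ij}}(T_j-x).
\]
Both are log-concave, and the ratio of the second to the first is nondecreasing. For tournaments, the remaining summands $y_{ik}$ and $y_{ki}$ are ordered in the same way, since $\theta_{ik}\le\theta_{ki}$. So the conditional mass functions $F_i,F_k$ of $r_i,r_k$ satisfy $F_i\preceq F_k$.

If the conditioning is incompatible with $z$, both $z$ and $z'$ have conditional probability zero. Otherwise their conditional probabilities are $u=F_i(z_i)=F_k(z_k)$ and $u'=F_i(z_k)=F_k(z_i)$. The order gives $u^2\ge u'^2$. Averaging over the conditioning proves the lemma.
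\end{proof}

Let $\pi$ be uniform on $S_n$. Its posterior law $\mu(\pi)$ given $r$ is proportional to $\mathcal L(r\circ\pi^{-1})$. The average risk in (b) is minimized by $\bar\theta=\sum_\pi\mu(\pi)\,\theta\circ\pi$.

Suppose that $r_i\le r_k$, and write $\pi'$ for $\pi$ with its values at $i$ and $k$ exchanged. Lemma~\ref{arr} gives $\mu(\pi)\ge\mu(\pi')$ whenever $\pi(i)<\pi(k)$. So for $j\ne i,k$,
\[
\bar\theta_{kj}-\bar\theta_{ij}=\sum_{\pi:\,\pi(i)<\pi(k)}\big(\mu(\pi)-\mu(\pi')\big)\big(\theta_{\pi(k)\pi(j)}-\theta_{\pi(i)\pi(j)}\big)\ge0 .
\]
Thus each column of $\bar\theta\circ\hat\sigma$ is monotone apart from its diagonal entry. By symmetry or skew symmetry, so is each row. Hence $\bar\theta\circ\hat\sigma$ has variation at most $3$. Part (a) holds under each $\theta\circ\pi$ by relabelling. It gives $n^{-1}\|\bar\theta-\theta\circ\pi\|\ge\sqrt D-C\eps$ with high probability, and (b) follows on taking expectations. \qed

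\section{Appendix}
\subsection{Concentration for functions of the scores}
The scores are dependent, but each observation affects only two of them. They form a read-$2$ family in the sense of \citet{GLSS}, and we use the following Bernstein bound for such a family.

\begin{lemma}\label{readtwo}
Let $F_i:\R\to[-1,1]$ satisfy $\sum_i\E F_i(X_i)^2\le v$. With probability at least $1-2n^{-4}$,
\[
\Big|\sum_i\big[F_i(X_i)-\E F_i(X_i)\big]\Big|\le C\big(\sqrt{v\log n}+\log n\big).
\]
\end{lemma}
\begin{proof}
Suppose that nonnegative variables $S_i$ are functions of independent inputs, and that each input enters at most two of them. The inequality of \citet{Finner} states that $\E\prod_iS_i\le\prod_i(\E S_i^2)^{1/2}$. Apply it to $S_i=\exp(t[F_i(X_i)-\E F_i(X_i)])$ with $|t|\le1/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the right side is at most $\exp(2t^2v)$. Markov's inequality with $t=\pm\min\{1/4,\sqrt{(\log n)/v}\}$ gives the result.
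\end{proof}

\subsection{Proof of Lemma~\ref{noise}}
We use a Haar expansion and thresholding. Split $\Xi$ into its upper and lower triangular parts, and let $\Omega$ be either part, permuted by $\pi$. Its entries are independent and centered, with absolute value and variance at most $1/p$. The class of matrices $H$ is symmetric, so it suffices to show that $\langle\Omega,H\rangle\le\|H\|^2/16+Cn^2\eps^2$.

Pad $\Omega$ and $H$ with zeros so that their side is a power of two less than $2n$. For a dyadic square $Q$, let $c_Q$ be the mean of $H$ on $Q$ minus its mean on the parent of $Q$. For the whole square, let $c_Q$ be the mean itself. Then
\[
H=\sum_Qc_Q\one_Q,\qquad\|H\|^2=\sum_Qc_Q^2|Q|,\qquad|c_Q|\le2 .
\]
The means on two adjacent siblings of side $d$ differ by at most $1/d$ times the sum of the absolute differences of neighboring entries in their parent. These differences total at most $6n$ over the whole matrix. Hence
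\begin{equation}\label{haar}
\sum_{Q\text{ of side }d}d\,|c_Q|\le Cn .
\end{equation}
For $Q$ of side $d$, let $\Omega(Q)$ be the sum of the entries of $\Omega$ in $Q$, and put
\[
T_Q=\sup_{|z|\le2}\Big\{z\,\Omega(Q)-\frac{z^2d^2}{16}-\frac{4d|z|\log n}p\Big\}\ge0 .
\]
If $T_Q>t\ge0$, then for some $z\in(0,2]$,
\[
|\Omega(Q)|>\frac{4d\log n}p+\frac tz+\frac{zd^2}{16}\ge\frac{4d\log n}p+\frac{t+d\sqrt t}4 .
\]
Bernstein's inequality gives $\P(|\Omega(Q)|>d\sqrt{2x/p}+x/p)\le2e^{-x}$. Taking $x=2\log n+pt/32$ yields $\P(T_Q>t)\le2n^{-2}e^{-pt/32}$. Consequently $\E e^{pT_Q/64}\le1+2n^{-2}$.

For fixed $\pi$ and $d$ the variables $T_Q$ are independent, and there are at most $4n^2$ of them. Therefore
\[
\P\Big(\sum_{Q\text{ of side }d}T_Q>\frac{128\,n\log n}p\Big)\le e^8n^{-2n}.
\]
Take a union bound over the $n!$ permutations, the two triangular parts and the $O(\log n)$ values of $d$. On the resulting event, \eqref{haar} gives
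\[
\langle\Omega,H\rangle=\sum_Qc_Q\,\Omega(Q)\le\frac{\|H\|^2}{16}+\sum_d\ \sum_{Q\text{ of side }d}\Big(T_Q+\frac{4d|c_Q|\log n}p\Big)\le\frac{\|H\|^2}{16}+\frac{Cn(\log n)^2}p .
\]
The last term equals $Cn^2\eps^2$. \qed

\end{document}
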